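\documentclass[oribibl]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A short proof of the upper bounds for\\ rounded Newton's method on\\
monotone polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The termination probabilities of many recursive probabilistic models form the
least fixed point (LFP) of a monotone polynomial system (MPS), $x=P(x)$.
Stewart, Etessami and Yannakakis bounded the number of iterations, and of bits,
with which rounded decomposed Newton's method approximates the LFP. Their
theorem covers every quadratic MPS with a finite, positive LFP, a form to which
any MPS with a finite LFP can be reduced.

We give a short proof of their theorem, including its explicit constants, from
textbook Perron--Frobenius theory. The hardest part of the original proof bounds
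the norm of the inverse of a nearly singular matrix. We replace it by one scalar
inequality, obtained by multiplying the residual by a left Perron vector. The
proof also gives a coordinatewise relative error bound that does not contain the
original factor for the depth of the system.
\end{abstract}

\section{Introduction}

Recursive Markov chains, probabilistic pushdown automata, branching processes
and quasi-birth-death processes lead to a common numerical problem. One is given
equations $x=P(x)$, where $P$ is a vector of polynomials with non-negative
coefficients, and wants the least non-negative solution $q^*$. Such a system is
called a \emph{monotone polynomial system} (MPS), and $q^*$ its \emph{least
fixed point} (LFP). As $q^*$ may be irrational, the question is how much work an
approximation within $\epsilon$ requires. After standard preprocessing, $P$ is
quadratic and $q^*>0$. We assume this of the input throughout.

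\medskip
{\bf Previous Work.}
Etessami and Yannakakis \cite{EY09} proved that Newton's method converges to
$q^*$ when it is run bottom-up on the strongly connected components (SCCs) of
the system. Esparza, Kiefer and Luttenberger \cite{EKL10} gave explicit bounds
for strongly connected systems. For general systems they proved linear
convergence after an initial phase, whose length they left open. Rounding down
between iterations was analyzed in \cite{ESY12} for the systems that come from
branching processes.

Stewart, Etessami and Yannakakis \cite{SEY13} settled the general case, with
rounding. For $q^*\le\one$, their bound on both the iterations per SCC and the
bits of precision is
\[
2^f\Big(\log\tfrac1\epsilon+
O\big(d\,(n\log\tfrac1\alpha+\log\|P(\one)\|_\infty)\big)\Big).
\]
Here $n$ is the number of variables, $d$ and $f$ are the depth and the nonlinear
depth of the DAG of SCCs, and $\alpha$ is determined by the least coefficient of
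$P$ and the least coordinate of $q^*$. A rescaling extends the bound to
arbitrary $q^*>0$. Theirs is the only earlier proof known to us.

Most of that proof concerns one SCC whose inputs from lower SCCs are slightly
too small. To bound the resulting change in its LFP, the authors estimate
$\|(I-P'(z))^{-1}\|_\infty$ at the midpoint $z$ of the exact and perturbed LFPs.
They do this separately for linear and nonlinear SCCs, using a condition number
lemma from \cite{EWY10}.

\medskip
{\bf Our Results.}
We give a short proof of the main theorem of \cite{SEY13} (Theorems 3 and 4
there, Theorem~\ref{thm:sey} here). It rests on two observations.

First, no inverse has to be estimated. In a strongly connected system, let $u$
be the left Perron vector of $P'(q^*)$. Then $u^\top(P(x)-x)$ is a polynomial
\emph{with non-negative coefficients} in the error $q^*-x$. Comparing its values
at the perturbed LFP and at $x=0$ gives the perturbation bound in one line,
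(\ref{eq:key}) below, for linear and nonlinear SCCs alike.

Second, in the analysis each variable can be divided by its value in $q^*$. The
LFP becomes $\one$, and the coefficients of each equation sum to $1$. So large
LFPs need no separate treatment, and the estimates involve only the least
rescaled coefficient $\mu$. We find that
\[
2^f\big(\log(1/\epsilon)+n\log(5/\mu^2)\big)
\]
iterations per SCC, with that many bits plus $\log(1/q^*_{\min})$, give
\emph{relative} error $\epsilon$ in every coordinate (Theorem~\ref{thm:main}).
The bounds of \cite{SEY13} follow by substitution.

To state the bounds in terms of the encoding size alone, one must also bound
$q^*_{\max}$. In \cite{SEY13} this is done by proving that $q^*$ is an isolated
solution and citing a bound on isolated real roots. We give a direct argument
that needs neither step.

Several ingredients are not new, although we prove them all. The overall plan
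(a perturbation bound, a convergence bound, and an induction over SCCs) is that
of \cite{SEY13}. The halving of the error along a right Perron vector is
\cite[Lemma 5.4]{EKL10}. The comparison of coordinates along paths appears in
\cite{EKL10,SEY13}, and the treatment of rounding follows \cite{ESY12,SEY13}.
Projection on a left Perron vector is classical for critical branching processes
\cite{AN72}, and is used in \cite{BMP11} to normalize an iteration for quadratic
vector equations. Division by $q^*$ is the usual renormalization of a weighted
grammar \cite{AMP99,Chi99}. Our bound on $q^*_{\max}$ uses a deformation in the
style of Canny \cite{Can90}.

Section~2 fixes notation. Section~3 treats one SCC, and Section~4 the general
case. Section~5 records the consequence for probabilistic one-counter automata.
The appendix bounds the size of $q^*$.

\section{Definitions and Background}

Inequalities between vectors or matrices, strict ones included, hold in every
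coordinate. We write $w_{\min}$ and $w_{\max}$ for the extreme coordinates of a
vector $w$. Logarithms are to base $2$.

An MPS is a system $x=P(x)$ of $n$ polynomial equations in $n$ variables with
non-negative real coefficients. Constant terms count as coefficients, and
$c_{\min}$ is the least positive coefficient. If the coefficients are rational,
$|P|$ is the encoding size, with numerators and denominators written in binary.
The map $P$ is monotone on non-negative vectors, so the iterates $P^j(0)$
increase. If they are bounded, their limit is the LFP. It follows by induction
on $j$ that
\begin{equation}\label{eq:least}
\text{if $w\ge0$ and $P(w)\le w$, then the LFP exists and is at most $w$.}
\end{equation}

An MPS is \emph{quadratic} if its degree is at most $2$, and \emph{linear} if
its degree is at most $1$. Any rational MPS with a finite LFP can be brought in
polynomial time to a quadratic one with positive LFP, by adding auxiliary
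variables and deleting the variables of value $0$
\cite[Propositions 7.3 and 7.4]{EY09}. As in \cite{SEY13}, all parameters refer
to the resulting system. Let $P'$ denote the Jacobian, and $Q$ the homogeneous
part of degree $2$, of a quadratic $P$. Then
\begin{equation}\label{eq:taylor}
\begin{gathered}
P(z+w)=P(z)+P'(z)w+Q(w),\\
P'(z+w)-P'(z)=Q'(w),\qquad Q'(w)w=2Q(w).
\end{gathered}
\end{equation}

The \emph{dependency graph} has an edge $(i,j)$ when $x_j$ occurs in $P_i$. A
single vertex counts as strongly connected, with or without a loop. For an SCC
$S$, let $D(S)$ be the set of variables outside $S$ that are reachable from $S$.
The equations of $S$ read $x_S=P_S(x_S,x_{D(S)})$, and $S$ is \emph{linear} if
they are linear in $x_S$. The \emph{depth} $d$ is the largest number of SCCs on
a path in the DAG of SCCs. The \emph{nonlinear depth} $f$ is the largest number
of nonlinear SCCs on such a path.

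\begin{definition}
The Newton operator is $\N_P(z)=z+(I-P'(z))^{-1}(P(z)-z)$. For $\tau\ge0$, a
\emph{$\tau$-rounded Newton sequence} starts at $x^{[0]}=0$, and each later term
is a non-negative vector with
\[
\N_P(x^{[j]})-\tau\one\;\le\;x^{[j+1]}\;\le\;\max\{\N_P(x^{[j]}),0\}.
\]
\emph{Rounded-down Newton's method} (R-NM) with parameter $h$ rounds each
coordinate of the right-hand side down to a multiple of $2^{-h}$. It produces
such a sequence with $\tau=2^{-h}$.
\end{definition}

The \emph{rounded-down decomposed Newton's method} (R-DNM) of \cite{SEY13}, with
parameters $g$ and $h$, computes a vector $\tilde q$ one SCC at a time,
bottom-up. At $S$ it applies R-NM with parameter $h$ to
$x_S=P_S(x_S,\tilde q_{D(S)})$. It performs one iteration if $S$ is linear and
$g$ iterations otherwise, and takes the last iterate as $\tilde q_S$.

We use the following textbook facts on the spectral radius $\rho(\cdot)$
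\cite[Chapter 15]{LT85}. An irreducible matrix $A\ge0$ has positive left and
right eigenvectors for $\rho(A)$, its \emph{Perron vectors}. If $0\le B\le A$
and $B\ne A$, then $\rho(B)<\rho(A)$. Both facts also hold, trivially, for the
$1\times1$ zero matrix. Finally, if $\rho(B)<1$ then
$(I-B)^{-1}=\sum_{j\ge0}B^j$.

\medskip\noindent
{\bf Bounds on the size of the LFP.}
The next theorem is proved in the appendix and is used only in
Corollary~\ref{cor:size}. It implies \cite[Theorem 1]{SEY13}, whose upper bound
has $5^n$ in the exponent.

\begin{theorem}\label{thm:size}
A quadratic MPS with $n$ variables, rational coefficients and LFP $q^*>0$
satisfies $q^*_{\min}\ge2^{-|P|(2^n-1)}$ and $q^*_{\max}\le2^{2n3^n|P|}$.
\end{theorem}

\section{Strongly Connected Monotone Polynomial Systems}

In the next theorem, $F$ stands for an SCC with exact inputs from the SCCs below
it, and $G$ for the same SCC with approximate inputs.

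\begin{theorem}\label{thm:scc}
Let $x=F(x)$ be a strongly connected quadratic MPS in $n$ variables, with LFP
$0<q\le\one$. Let $0<a\le1$ be such that the positive constant, linear and
quadratic coefficients of $F$ are at least $a^2$, $a$ and $a/q_{\min}$,
respectively. Let $x=G(x)$ be an MPS obtained by lowering any of the constant
and linear coefficients of $F$, and put $\delta=\|F(q)-G(q)\|_\infty$. Then $G$
has an LFP $p\le q$, and:
\begin{itemize}
\item[{\bf 1.}] For $k=2$, and also for $k=1$ if $F$ is linear,
\[
\|q-p\|_\infty\le a^{1-n}\big(n\,a^{-(n+1)}\,\delta\big)^{1/k}.
\]
\item[{\bf 2.}] In a $\tau$-rounded Newton sequence for $G$ every step is
defined, and for all $g\ge1$,
\[
0\le x^{[g]}\le p,\qquad \|p-x^{[g]}\|_\infty\le(2^{-g}+2\tau)\,a^{1-n}.
\]
If $F$ is linear, then $\|p-x^{[g]}\|_\infty\le\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $G(q)\le q$, the LFP $p\le q$ exists by (\ref{eq:least}). Put $e=q-p$,
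and let $Q$ be the common quadratic part of $F$ and $G$. Let $A=F'(q)$ and
$\rho=\rho(A)$. Choose left and right Perron vectors $u,v>0$ of $A$ with
$u^\top\one=1$ and $v_{\min}=1$. We have $\rho\le1$. Otherwise, for small $t>0$,
\[
F(q-tv)=q-t\rho v+t^2Q(v)\le q-tv,
\]
which contradicts (\ref{eq:least}).

Suppose that a vector $w\ge0$ satisfies $w_i\ge aw_j$ on every edge $(i,j)$ of
the graph of $F$, or on every edge of the reversed graph. Following a path from
a least coordinate to a greatest one gives $w_{\min}\ge a^{n-1}w_{\max}$. Now an
edge $(i,j)$ comes from a term $cx_j$ or $cx_jx_l$ of $F_i$. Hence $A_{ij}\ge a$.
Also $F_i(q)-F_i(p)\ge ae_j$, because $q_jq_l-p_jp_l\ge q_le_j$. As $v\ge Av$,
$u^\top\ge u^\top A$ and $e=F(q)-G(p)\ge F(q)-F(p)$, the path argument applies
to all three vectors:
\begin{equation}\label{eq:ratio}
v_{\max}\le a^{1-n},\qquad u_{\min}\ge a^{n-1}/n,\qquad
e_{\max}\le a^{1-n}e_{\min}.
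\end{equation}

\smallskip\noindent{\bf Part 1.}
By (\ref{eq:taylor}),
\[
\Phi(w):=u^\top\big(F(q-w)-(q-w)\big)=(1-\rho)\,u^\top w+u^\top Q(w).
\]
Thus $\Phi$ has non-negative coefficients and degree at most $k$. Since $F-G$
has non-negative coefficients and $p\le q$, we have
$\Phi(e)=u^\top(F(p)-G(p))\le\delta$. Since $q>0$ forces $F(0)\ne0$, we have
$\Phi(q)=u^\top F(0)\ge a^2u_{\min}$. Finally, $e\ge e_{\min}q$ and
$e_{\min}\le1$. Therefore
\begin{equation}\label{eq:key}
\delta\;\ge\;\Phi(e)\;\ge\;\Phi(e_{\min}q)\;\ge\;e_{\min}^k\,\Phi(q)
\;\ge\;e_{\min}^k\,a^{n+1}/n.
\end{equation}
Part 1 follows from this and the last inequality of (\ref{eq:ratio}).

\smallskip\noindent{\bf Part 2.}
If $F$ is linear, then $(1-\rho)u^\top q=\Phi(q)>0$, so $\rho(G')\le\rho<1$.
Every Newton step then solves $x=G(x)$ exactly, and only the rounding error
remains.

Now let $Q\ne0$. Consider a vector $z$ and a number $\lambda$ with
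\begin{equation}\label{eq:inv}
0\le z\le p,\qquad z<q,\qquad p-z\le\lambda v.
\end{equation}
These conditions hold for $z=0$ and $\lambda=1$. We show that a rounded step
from $z$ is defined and preserves them, with $\lambda/2+\tau$ in place of
$\lambda$. After $g$ steps we then have $\lambda\le2^{-g}+2\tau$, and
(\ref{eq:ratio}) finishes the proof.

We have $G'(z)\le G'(q)\le A$ and $G'(q)-G'(z)=Q'(q-z)\ne0$. So
$\rho(G'(z))<1$, and $K=(I-G'(z))^{-1}=\sum_jG'(z)^j$ exists and is
non-negative. By (\ref{eq:taylor}), for every $w$,
\begin{equation}\label{eq:newton}
w-\N_G(z)=K\big(w-G(z)-G'(z)(w-z)\big)=K\big(w-G(w)+Q(w-z)\big).
\end{equation}

Take $w=p$, so that $p-\N_G(z)=KQ(p-z)$. Since $G'(p)v\le Av\le v$,
\[
0\le2Q(p-z)\le\lambda\,Q'(p-z)v=\lambda\,(G'(p)-G'(z))v\le\lambda\,(I-G'(z))v.
\]
Multiplying by $K$ gives $0\le p-\N_G(z)\le\frac\lambda2v$.

Take $w=q$, so that $q-\N_G(z)=Kb$ with $b=F(q)-G(q)+Q(q-z)\ge0$. Here $b\ne0$,
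because $Q\ne0$ and $z<q$. If $b_j=0$, then $F_j$ is linear and equal to $G_j$,
so $G'(z)$ and $A$ agree in row $j$. From any $i$, follow a shortest path in the
graph of $F$ to an index $l$ with $b_l>0$. All edges of this path are positive
entries of $G'(z)$, so $K_{il}>0$. Hence $\N_G(z)<q$.

The rounded iterate $z'$ lies between $0$ and $\max\{\N_G(z),0\}$, so
$0\le z'\le p$ and $z'<q$. Also
$p-z'\le\frac\lambda2v+\tau\one\le(\frac\lambda2+\tau)v$, as required.
\qed
\end{proof}

\begin{remark}
Although we do not need it, the intermediate Theorem 2 of \cite{SEY13} can be
recovered with its constants. There $F=P(\cdot,y_1)$ and $G=P(\cdot,y_2)$ for a
quadratic $P(x,y)$, with $0\le y_2\le y_1$ and $0<y_1\le\one$. Take
$a=\min\{1,c_{\min}\}\min\{(y_1)_{\min},q_{\min}/2\}$, and note that
$\delta\le\Delta:=2\|P(\one,\one)\|_\infty\|y_1-y_2\|_\infty$. Part 1 implies
their bound $\|q-p\|_\infty\le(2na^{-(3n+1)}\Delta)^{1/2}$. Part 2 gives error
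at most $\epsilon$ when $h\ge2+n\log\frac1a+\log\frac1\epsilon$ and $g\ge h-1$.

For linear $F$ their bound is $na^{-(n+2)}\Delta$. To obtain it, use row $i$ of
$(I-A)^{-1}$, say $r^\top$, in place of $u^\top$. From
$r^\top F(0)=q_i\le1$ we get $r_{\min}\le a^{-2}$. As $r^\top A\le r^\top$, the
path argument gives $r_{\max}\le a^{-(n+1)}$. So
$e_i=r^\top(F(p)-G(p))\le na^{-(n+1)}\Delta$.
\end{remark}

\section{General Monotone Polynomial Systems}

For an MPS with LFP $q^*>0$, let $\mu\in(0,1]$ be the least share that a term
contributes to its equation at $q^*$:
\[
\mu=\min\big\{\,m(q^*)/q^*_i\;:\;1\le i\le n,\
m\text{ a non-zero term of }P_i\,\big\}.
\]
A term here is a monomial together with its coefficient.

\begin{theorem}\label{thm:main}
Let $x=P(x)$ be a quadratic MPS with $n$ variables, nonlinear depth $f$ and LFP
$q^*>0$. Let $0<\epsilon\le1$ and
\[
T=2^f\Big(\log\frac1\epsilon+n\log\frac5{\mu^2}\Big).
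\]
If $g\ge T$ and $h\ge T+\log(1/q^*_{\min})$, then every step of R-DNM is
defined, and its output satisfies $(1-\epsilon)q^*\le\tilde q\le q^*$.
\end{theorem}

\begin{proof}
Put $\kappa=5/\mu^2$ and $\tau=2^{-T}=(\epsilon/\kappa^n)^{2^f}\le1$.

Let $C=\mathrm{diag}(q^*)$, and replace $P(x)$ by $C^{-1}P(Cx)$. The new system
has LFP $\one$ and the same monomials as before. In each equation the positive
coefficients are at least $\mu$ and sum to $1$. Newton's operator commutes with
this linear change of variables, on every SCC. The rounding errors become at
most $2^{-h}/q^*_{\min}\le\tau$. So in the new coordinates R-DNM computes a
$\tau$-rounded Newton sequence on each SCC, and we must show that
$0\le\one-\tilde q\le\epsilon\one$.

Let $f_S$ be the largest number of nonlinear SCCs on a path that starts at $S$.
We prove, bottom-up, that $\tilde q_S$ is defined, that $0\le\tilde q_S\le\one$,
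and that
\begin{equation}\label{eq:ind}
\|\one-\tilde q_S\|_\infty\le\kappa^{|S|+|D(S)|}\,\tau^{2^{-f_S}}.
\end{equation}
This suffices, as the right-hand side is at most
$\kappa^n\tau^{2^{-f}}=\epsilon$.

Fix $S$, and put $s=|S|$ and $\theta=\kappa^{|D(S)|}\tau^{2^{-f_S}}\ge\tau$. Let
$k=1$ if $S$ is linear and $k=2$ otherwise. Every SCC $S'$ below $S$ has
$S'\cup D(S')\subseteq D(S)$ and $2^{-f_{S'}}\ge k\,2^{-f_S}$. So by induction
each coordinate of $\tilde q_{D(S)}$ is within $\theta^k$ of $1$. (For a bottom
SCC there are no such coordinates.)

Let $F(x)=P_S(x,\one)$ and $G(x)=P_S(x,\tilde q_{D(S)})$. The LFP of $F$ is
$\one$: a smaller one, extended by ones outside $S$, would contradict
(\ref{eq:least}) for $P$. So Theorem~\ref{thm:scc} applies with $q=\one$ and
$a=\mu$. Each monomial has at most two factors from $D(S)$, and the coefficients
of each equation sum to $1$, so $\delta\le2\theta^k$. Theorem~\ref{thm:scc}
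shows that $\tilde q_S$ is defined and that $0\le\tilde q_S\le\one$. Adding its
two error bounds, and using $2^{-g}\le\tau$, we get
\[
\|\one-\tilde q_S\|_\infty\le2s\mu^{-2s}\theta+3\mu^{1-s}\tau
\le(2s+3)\mu^{-2s}\theta\le\kappa^s\theta.
\]
This is (\ref{eq:ind}).
\qed
\end{proof}

We now read off the main theorem of \cite{SEY13}. Their Theorem 3 is contained
in the case $\ell=0$ of the next statement, and their Theorem 4 is the case
$g=g_0$, $h=g_0+1-\ell$. For $\epsilon>2^\ell$ there is nothing to compute,
since the zero vector is already accurate enough.

\begin{theorem}[Stewart, Etessami, Yannakakis]\label{thm:sey}
Let $x=P(x)$ be a quadratic MPS with $n$ variables, depth $d$, nonlinear depth
$f$ and LFP $q^*>0$. Put
\begin{gather*}
\ell=\max\{0,\lceil\log q^*_{\max}\rceil\},\qquad
\alpha=2^{-2\ell}\min\{1,c_{\min}\}\min\{1,\tfrac12q^*_{\min}\},\\
E=2\ell+(4n+1)\log\tfrac1\alpha+\log(16n)+\log\|P(\one)\|_\infty.
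\end{gather*}
Let $0<\epsilon\le2^\ell$ and
$g_0=2+\lceil2^f(\log\frac1\epsilon+dE)\rceil$. If $g\ge g_0$ and
$h\ge g_0+1-\ell$, then every step of R-DNM is defined, $\tilde q\le q^*$, and
$\|q^*-\tilde q\|_\infty\le\epsilon$.
\end{theorem}

\begin{proof}
Let $c=\min\{1,c_{\min}\}$ and $\beta=\min\{1,q^*_{\min}\}$. Then
$\alpha\le2^{-\ell-1}c\beta$, with equality if $\ell=0$. Hence
$\mu\ge2^{-\ell}c\beta^2\ge4\alpha^2$, and so $5/\mu^2\le\alpha^{-4}$. For
relative error $2^{-\ell}\epsilon$, the number $T$ of Theorem~\ref{thm:main}
therefore satisfies
\[
T\le2^f\big(\log\tfrac1\epsilon+\ell+4n\log\tfrac1\alpha\big).
\]
On the other hand, $\|P(\one)\|_\infty\ge c\ge\alpha/\beta$ gives
$E\ge2\ell+4n\log\frac1\alpha+\log\frac1\beta\ge0$. As $d\ge1$, it follows that
$g_0\ge T+\ell+\log\frac1\beta$. So Theorem~\ref{thm:main} applies, and
$0\le q^*-\tilde q\le2^{-\ell}\epsilon\,q^*\le\epsilon\one$.
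\qed
\end{proof}

\begin{corollary}\label{cor:size}
Let $x=P(x)$ be a quadratic MPS with rational coefficients and LFP $q^*>0$, and
let $0<\epsilon\le1$. If $2^{-\Lambda}\one\le q^*\le2^\Lambda\one$, then R-DNM
achieves additive error $\epsilon$ with
\[
g=h=2^f\big(\log\tfrac1\epsilon+O(n(|P|+\Lambda))\big).
\]
It runs in time polynomial in $|P|$, $2^f$, $\Lambda$ and $\log\frac1\epsilon$
in the Turing model. One may always take $\Lambda=2n3^n|P|$, and if
$q^*\le\one$ one may take $\Lambda=2^n|P|$.
\end{corollary}

\begin{proof}
We have $\mu\ge2^{-|P|-3\Lambda}$. Apply Theorem~\ref{thm:main} with relative
error $2^{-\Lambda}\epsilon$. All iterates lie between $0$ and $q^*$, so their
coordinates have $O(h+\Lambda)$ bits. Each iteration thus solves a rational
linear system of polynomial size. The values of $\Lambda$ come from
Theorem~\ref{thm:size}.
\qed
\end{proof}

The term that does not depend on $\epsilon$ is therefore $O(2^fn^23^n|P|)$ in
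general, and $O(2^fn2^n|P|)$ when $q^*\le\one$. The corresponding terms in
\cite{SEY13} are $O(2^fd\,n^25^n(|P|+n\log n))$ and $O(2^fd\,n2^n|P|)$.

\section{MPSs and Probabilistic 1-Counter Automata}

Consider a probabilistic one-counter automaton with $r$ control states, whose
transition probabilities are ratios of $m$-bit integers. Its positive
termination probabilities form the LFP $q^*\le\one$ of a quadratic MPS with
$n\le r^2$ and $c_{\min}\ge2^{-m}$. Etessami, Wojtczak and Yannakakis
\cite{EWY10} proved that this MPS has $f\le1$ and $q^*_{\min}\ge2^{-mr^3}$. The
polynomial time algorithm of \cite{SEY13} combines these two facts with
Theorem~\ref{thm:sey}, and uses $O(mr^7+\log\frac1\epsilon)$ iterations and
bits. Theorem~\ref{thm:main} gives the following instead.

\begin{corollary}
For this MPS and $0<\epsilon\le1$, R-DNM with
$g=h=19mr^5+\lceil2\log\frac1\epsilon\rceil$ computes all termination
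probabilities within relative, and hence additive, error $\epsilon$. It runs in
time polynomial in $r$, $m$ and $\log\frac1\epsilon$.
\end{corollary}

\begin{proof}
Here $\mu\ge2^{-m(2r^3+1)}$, so
$T\le2\log\frac1\epsilon+8mr^5+4mr^2+6r^2$. Also
$\log(1/q^*_{\min})\le mr^3$. Apply Theorem~\ref{thm:main}, and bound the time
as in Corollary~\ref{cor:size}.
\qed
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:size}}

{\bf The lower bound.}
This is the argument of \cite{SEY13}. Let $c=\min\{1,c_{\min}\}\ge2^{-|P|}$. By
induction, every positive coordinate of $P^j(0)$ is at least $c^{2^j-1}$,
because a positive coordinate of $P^{j+1}(0)$ has a term of size at least
$c\,(c^{2^j-1})^2$. The supports of the vectors $P^j(0)$ increase, and each
determines the next, so they are constant from $j=n$ on. As $q^*>0$, we get
$q^*\ge P^n(0)\ge c^{2^n-1}\one$.

\medskip\noindent
{\bf The upper bound.}
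We show that each coordinate of $q^*$ is a root of a non-zero integer polynomial
with bounded coefficients. Write $\|\cdot\|_1$ for the sum of the absolute
values of the coefficients of a polynomial. This norm is submultiplicative. Put
$L=2^{|P|}\ge2$. If $P_i$ has coefficients $a_\nu/b_\nu$, let
$D_i=\prod_\nu b_\nu$. Then $R_i(x)=D_i(P_i(x)-x_i)$ has integer coefficients
and degree at most $2$, and $\|R_i\|_1\le\prod_\nu(a_\nu+b_\nu)\le L$.

For $t>0$ consider the deformed system
\begin{equation}\label{eq:deform}
x_i^3=t\,R_i(x),\quad\text{that is,}\quad
x_i+\frac{x_i^3}{tD_i}=P_i(x)\qquad(1\le i\le n).
\end{equation}
Let $\varphi_i$ be the inverse of $\xi\mapsto\xi+\xi^3/(tD_i)$ on $[0,\infty)$.
It is continuous and increasing, and $\xi-\xi^3/t\le\varphi_i(\xi)\le\xi$. So
the map $H_t=(\varphi_i\circ P_i)_i$ is monotone and at most $P$, and its
iterates from $0$ increase to a solution $x(t)\le q^*$ of (\ref{eq:deform}). For
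each fixed $j$ we have $x(t)\ge H_t^j(0)$, and $H_t^j(0)\to P^j(0)$ as
$t\to\infty$. Hence $x(t)\to q^*$.

Fix an index $l$. Let $Y(x)$ be the column vector of the $3^n$ monomials whose
exponents are all at most $2$. Reduce each entry of $x_lY(x)$ in rounds: in
every monomial that contains a cube $x_i^3$, replace one such cube by $tR_i(x)$.
The degree in $x$ is at most $2n+1$ at the start and drops with each
replacement, so no cube survives $2n-1$ rounds. Each round multiplies the norm
by at most $L$. We obtain a square matrix $M(t)$ over $\mathbb{Z}[t]$ with
\[
x_l(t)\,Y(x(t))=M(t)\,Y(x(t)),
\]
in which the norms of the entries of each row sum to at most $L^{2n-1}$.

One entry of $Y$ is $1$, so $x_l(t)$ is an eigenvalue of $M(t)$. Thus the
integer polynomial $\chi(\xi,t)=\det(\xi I-M(t))$ vanishes at $(x_l(t),t)$. It
is monic in $\xi$, hence non-zero, and expanding the determinant gives
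\[
\|\chi\|_1\le(1+L^{2n-1})^{3^n}\le L^{2n3^n}.
\]
Let $t^N$ be the highest power of $t$ in $\chi$, and let $\chi_0(\xi)\ne0$ be
its coefficient. Dividing $\chi(x_l(t),t)=0$ by $t^N$ and letting $t\to\infty$
gives $\chi_0(q^*_l)=0$. By Cauchy's bound, a root of a non-zero integer
polynomial is at most its norm in absolute value. Therefore
$q^*_l\le\|\chi_0\|_1\le2^{2n3^n|P|}$.
\qed

\end{document}
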